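# The Sample Complexity of Sets and Conjunctions in Higher-order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng's analysis of PAC learning in higher-order logic bounds sample complexity by counting predicates. We ask how far such bounds can be improved using the *height* of the base predicates, the order of the largest triangular pattern in their truth table. Suppose the base predicates have height $t$ and Littlestone dimension $L\ge1$. We show that any fixed way of combining $k$ of them by conjunction, projection and existential quantification over sets gives VC dimension $O(kL\log(2kt/L))$, however large and deeply nested the sets are. This is optimal for all $k$ and all $t\ge L\ge4$. Infinite height allows infinite VC dimension already for $k=2$. For $k$-decision lists with $k\ge2$ the bound is $10k^t$, and examples show that its base must be $\Omega(k/\log^2k)$. We also give a probabilistic construction of small rewrite systems on $n$-bit individuals whose 1-decision lists are learnable in polynomial time, while their 2-decision lists, of unrestricted length, need more than $2^{n-1}$ examples.

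## 1 Introduction

In the higher-order approach to symbolic learning [14], individuals are built from tuples and sets, and a rewrite system $\rightarrowtail$ generates a space $S_\rightarrowtail$ of predicates on them. Ng [15] studies PAC learning in this setting. He reports that the VC dimension of $S_\rightarrowtail$ tends to be near $\log|S_\rightarrowtail|$, illustrates this with a lower bound for quantification over sets, and accordingly keeps to finite spaces. Following Rivest [18], he then learns $k$-decision lists from a number of examples polynomial in $|S_\rightarrowtail|$.

These bounds say little when the predicate space is very large. Recent work on lists over general features still measures the space by its cardinality [6]. The general bound for multiple-instance learning [19] avoids cardinality, but grows with the size of the sets. This paper determines when both quantities can be removed, and at what price.

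The relevant parameter is the height $t$ of the base predicates. There are three main findings.

1. Existential combinations of $k$ base predicates have VC dimension $O(kL\log(2kt/L))$, where $L\le t$ is the Littlestone dimension of the base class. This is optimal in all three parameters once $L\ge4$, and finite height is necessary for all such combinations to be learnable (Theorems 7 and 8, Proposition 9).
2. The cardinality in the Rivest–Ng bound cannot be replaced by a polynomial in the height. For $k\ge2$, the worst-case VC dimension of $k$-decision lists is exponential in $t$, with base between $\Omega(k/\log^2k)$ and $k$ (Theorems 13 and 14).
3. The exponential loss can occur at $k=2$, even when the space is closed under negation and its 1-decision lists are learnable in polynomial time (Theorem 14).

Lists have unrestricted length throughout. Only the third finding concerns running time.

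The setting is described in §2 and the results are proved in §3. We compare them with earlier work in §4.

## 2 Predicate Classes in Higher-order Logic

We write 1 and 0 for the truth values, and logarithms are to base 2. Types are countable, so no questions of measurability arise.

### 2.1 Predicate Construction

We use the notation of [15]. Composition is read from left to right, so $g\circ p$ applies $g$ first. The predicate $top$ is constantly 1, $\wedge_n$ conjoins $n$ predicates, and $proj_i$ selects a component of a tuple. The predicate $setExists_1\ p$ holds for a set iff $p$ holds for one of its elements.

A predicate rewrite system is a finite set of rules $p\rightarrowtail q$. Its space $S_\rightarrowtail$ consists of $top$ and everything obtainable from $top$ by type-correct rewriting. The class $k$-DL($\rightarrowtail$) consists of the decision lists whose tests are conjunctions of at most $k$ members of $S_\rightarrowtail$. We regard the default rule of a list as having the test $top$.

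It helps to separate the shape of a predicate from the tests at its leaves.

**Definition 1.** *Fix a type $Y$. A* template *is a well-typed expression built from holes $\Box$, which stand for predicates on $Y$, and from fixed predicates. The operations allowed are $\wedge_n$, $setExists_1$, and $p\mapsto g\circ p$ for any fixed function $g$. If $\mathcal F$ is a class of predicates on $Y$, then $T[\mathcal F]$ is the class obtained by filling the holes of $T$ independently with members of $\mathcal F$.*

*Example 2.* The Keys problem of [15] uses the template $setExists_1(\wedge_2\ \Box\ \Box)$. Its base class consists of $top$ and tests such as $projMake\circ(=Abloy)$.

**Proposition 3.** *Let $T$ have $k$ holes. For each individual $x$ there is a set $W(x)\subseteq Y^k$ such that, for all $f_1,\dots,f_k$,*
$$T[f_1,\dots,f_k](x)=1\iff\exists w\in W(x).\ f_1(w_1)=\dots=f_k(w_k)=1.$$

*Proof.* Use induction on $T$. For a hole, take $\{x\}$. For a fixed predicate, take the set containing the empty tuple if the predicate holds at $x$, and $\emptyset$ otherwise. For a conjunction, take the Cartesian product of the sets for the conjuncts. For $setExists_1\ p$, take the union of the sets for $p$ over the elements of $x$. For $g\circ p$, take the set for $p$ at $g(x)$. □

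### 2.2 Height

**Definition 4.** *A sequence $(y_1,f_1),\dots,(y_n,f_n)$ in $Y\times\mathcal F$ is* triangular *if $f_i(y_i)=1$ for all $i$ and $f_i(y_j)=0$ whenever $j<i$. The* height *$ht(\mathcal F)$ is the supremum of the lengths of triangular sequences.*

This is the combinatorial eluder dimension [12] centred at the zero function. A triangular sequence repeats neither a point nor a predicate, so $ht(\mathcal F)\le\min(|Y|,|\mathcal F|)$. Its subsequences are triangular.

For $P\subseteq Y$, define the closure
$$cl(P)=\{y:\text{every } f\in\mathcal F\text{ that vanishes on }P\text{ vanishes at }y\}.$$
Points $y_1,\dots,y_n$ are those of a triangular sequence iff each lies outside the closure of its predecessors. In particular, a strict chain of closed sets has at most $ht(\mathcal F)$ steps.

*Example 5.* On an infinite type, the tests $(\ne C)$ have height 2, while the tests $(=C)$ have infinite height. The tests $p(y)\neq0$, where $p$ ranges over a $t$-dimensional space of polynomials over any field, have height at most $t$. Indeed, a triangular sequence gives a nonsingular matrix of evaluations.

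## 3 Sample Complexity of Higher-order Concepts

After collecting some standard facts in §3.1, we treat templates in §3.2 and §3.3, and decision lists in §3.4 and §3.5.

### 3.1 PAC Learning

A class is (agnostic) PAC learnable iff its VC dimension $VCD$ is finite. In the PAC setting, a nontrivial class with $VCD=v$ needs $\Omega(v/\epsilon)$ examples for small $\epsilon,\delta$. Any learner that returns a consistent member of the class succeeds with $O((v\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples. The agnostic sample complexity is $\Theta((v+\log(1/\delta))/\epsilon^2)$. See [2,5]. We can therefore state our bounds in terms of $VCD$.

Consider a complete binary tree whose internal nodes carry individuals and have outgoing edges labelled 0 and 1. It is *shattered* by $\mathcal F$ if every root-to-leaf path agrees with some member of $\mathcal F$. The Littlestone dimension $Ldim(\mathcal F)$ is the supremum of the depths of shattered trees. There is a deterministic online predictor that makes at most $Ldim(\mathcal F)$ mistakes on any sequence labelled by a member of $\mathcal F$ [13]. We have
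$$VCD(\mathcal F)\le Ldim(\mathcal F)\le ht(\mathcal F).$$
The first inequality is standard. The second holds because the all-0 path of a shattered tree gives a triangular sequence.

We also use Sauer's lemma, which says that a class of VC dimension $v$ has at most $\sum_{i\le v}\binom mi$ restrictions to $m$ points. Finally, we need Ng's lower bound.

**Proposition 6** ([15, Prop. 13])**.** *Suppose there are points $y_1,\dots,y_n$ and $f_1,\dots,f_n\in\mathcal F$ with $f_i(y_j)=1$ iff $i=j$. Then $\{setExists_1\ f:f\in\mathcal F\}$ has VC dimension at least $\lfloor\log n\rfloor$.*

### 3.2 Sets of Unbounded Size

Evaluating a template is a search for a witness in $W(x)$, which may be huge. However, each failed candidate reveals a zero of some base predicate, and this knowledge carries over to later individuals. The total number of failures can then be bounded by the height.

**Theorem 7.** *Suppose $ht(\mathcal F)\le t$ and $Ldim(\mathcal F)\le L$, where $1\le L\le t<\infty$. For every template $T$ with $k\ge1$ holes,*
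$$VCD(T[\mathcal F])\le Ldim(T[\mathcal F])\le2kL\log\frac{6kt}{L}.$$

*Proof.* Fix a tree of depth $D$ shattered by $T[\mathcal F]$. Given $f_1,\dots,f_k\in\mathcal F$, we walk down the tree while maintaining sets $P_1,\dots,P_k\subseteq Y$. These start empty and are never reset. At a node carrying $x$, repeat the following steps until an edge is taken.

1. Choose, by a fixed rule, a tuple $w\in W(x)$ with $w_c\notin cl(P_c)$ for every $c$. If there is none, take the edge 0.
2. *Probe* $w$, that is, read $f_1(w_1),\dots,f_k(w_k)$. If all are 1, take the edge 1.
3. Otherwise, add $w_c$ to $P_c$ for the least $c$ with $f_c(w_c)=0$.

Each $f_c$ vanishes on $P_c$, hence on $cl(P_c)$. By Proposition 3, the edge taken is therefore $T[f_1,\dots,f_k](x)$.

A point added to $P_c$ lies outside the closure of those added earlier, so $|P_c|\le t$. Thus at most $kt$ probes fail during the entire walk. At most one succeeds at each node. The walk makes at most $R=kt+D$ probes.

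We now encode the walk by mistake positions, as in [4]. Run $k$ copies of the online predictor for $\mathcal F$, giving copy $c$ the example $(w_c,f_c(w_c))$ at each probe. Let $E_c\subseteq\{1,\dots,R\}$ be the set of probes at which copy $c$ errs. Then $|E_c|\le L$.

The sets $E_1,\dots,E_k$ determine the walk. The answers to earlier probes determine the next probe and the $k$ predictions for it, and the sets $E_c$ say which predictions to flip. Since each of the $2^D$ leaves is reached for some $f_1,\dots,f_k$,
$$2^D\le\Big(\sum_{i\le L}\binom Ri\Big)^k\le\Big(\frac{e(kt+D)}L\Big)^{kL}.$$
Put $\xi=D/(kL)$ and $\rho=t/L\ge1$. Then
$$2^\xi\le ek(\rho+\xi)\le ek\rho(1+\xi)\le2ek\rho\,2^{\xi/2}.$$
Hence $\xi\le2\log(6k\rho)$. □

For instance, every $k$-hole template over the tests $(\ne C)$ has VC dimension $O(k\log2k)$, however many constants there are. The VC dimension can thus be arbitrarily far below the logarithm of the class size, even with nested quantification over sets.

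### 3.3 Lower Bounds for Templates

Theorem 7 cannot be improved by more than a constant factor.

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. For all integers $k\ge1$ and $t\ge L\ge4$, there are a finite class $\mathcal F$ with $ht(\mathcal F)\le t$ and $Ldim(\mathcal F)\le L$, and a template $T$ with $k$ holes, such that*
$$VCD(T[\mathcal F])\ge c_0\,kL\log\frac{6kt}L.$$

*Proof.* We give one example with VC dimension at least $kL\lfloor\log(t/L)\rfloor$ and another with VC dimension $\Omega(kL\log2k)$. The better of the two proves the theorem.

*First example.* Let $r=\lfloor t/L\rfloor$ and $Y=\{1,\dots,L\}\times\{0,\dots,r-1\}$. Let $\mathcal F$ consist of the predicates that hold at exactly one point in each of the $L$ rows. Its height is at most $|Y|\le t$. Its Littlestone dimension is at most $L$, because the points on the all-1 path of a shattered tree are distinct and satisfy a common predicate. Take
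$$T=\wedge_k\ (proj_1\circ setExists_1\ \Box)\cdots(proj_k\circ setExists_1\ \Box).$$
For $1\le j\le\lfloor\log r\rfloor$, let $B_{ij}$ be the set of points in row $i$ whose column number has $j$th least significant bit 1. Let $x_{cij}$ be the $k$-tuple with $B_{ij}$ in position $c$ and $Y$ elsewhere. Then $T[f_1,\dots,f_k](x_{cij})$ is the $j$th bit of the column that $f_c$ selects in row $i$. These bits can be chosen independently, so the $kL\lfloor\log r\rfloor=kL\lfloor\log(t/L)\rfloor$ individuals $x_{cij}$ are shattered.

*Second example.* We adapt the random construction of Eisenstat and Angluin [8], keeping track of the height. We first find a finite family $\mathcal A$ of sets, with $\emptyset\in\mathcal A$, such that distinct members share at most two points and the unions of $k$ members shatter $\Omega(k\log2k)$ points. For bounded $k$ the family $\{\emptyset,\{1\}\}$ will do, so let $k$ be large.

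Put $b=\lfloor(\log k)/9\rfloor$ and $n=kb$. Draw $N=\lceil n^{4/3}\rceil$ independent uniform $b$-subsets of $\{1,\dots,n\}$, and add $\emptyset$. The probability that two draws share three points is at most $N^2b^6/n^3=o(1)$.

A fixed set $U$ with $|U|\ge n/4$ contains a given draw with probability at least $(1/4-b/n)^b\ge8^{-b}\ge n^{-1/3}$. So the probability that some such $U$ contains no draw is at most $2^ne^{-n}=o(1)$. Fix an outcome in which neither event occurs.

From any subset of $\{1,\dots,n\}$ we can now remove disjoint members of $\mathcal A$ until fewer than $n/4$ points remain. This uses at most $n/b=k$ members. Every subset is therefore within Hamming distance $n/4$ of a union of $k$ members. With $H$ the binary entropy, there are at least $2^{(1-H(1/4))n}>2^{0.18n}$ such unions. Since $H(1/50)<0.15$, Sauer's lemma shows that they shatter at least $n/50$ points.

Now let $Y$ consist of $p=\lfloor L/4\rfloor$ disjoint copies of the ground set. Let $\mathcal F$ consist of the predicates whose zero set meets each copy in a member of $\mathcal A$.

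Consider a triangular sequence of length $s\ge2$ whose points lie in one copy. Its last two predicates have distinct zero sets in that copy, and both sets contain the first $s-2$ points. Hence $s\le4$, and so $Ldim(\mathcal F)\le ht(\mathcal F)\le4p\le L$.

The zero set of a conjunction is the union of the zero sets of its conjuncts, and the copies can be treated independently. So $T=\wedge_k\ \Box\cdots\Box$ gives VC dimension $\Omega(pk\log2k)$. □

The hypothesis of finite height cannot be dropped for any base class.

**Proposition 9.** *Let $T_2=setExists_1(\wedge_2\ (proj_1\circ\Box)\ (proj_2\circ\Box))$. If $ht(\mathcal F)\ge n\ge1$, then $VCD(T_2[\mathcal F])\ge\lfloor\log n\rfloor$. Consequently, $T[\mathcal F]$ is PAC learnable for every template $T$ iff $\mathcal F$ has finite height.*

*Proof.* Take a triangular sequence $(y_i,f_i)_{i\le n}$. The condition $f_i(y_j)=f_{n+1-i}(y_{n+1-j})=1$ forces both $j\ge i$ and $j\le i$, and it holds when $j=i$. Apply Proposition 6 to the pairs $(y_j,y_{n+1-j})$. The last claim follows from this and Theorem 7. □

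When $k$ and the VC dimension of the base class are fixed, this logarithmic lower bound has the right order. We use a theorem of Nguyen, Scott and Seymour [16]. For each $v'$ there is $\gamma\in(0,1]$ such that every $n$-vertex graph whose neighbourhoods have VC dimension at most $v'$ contains a clique or a stable set of size at least $n^\gamma$.

**Proposition 10.** *For all $k,v\ge1$ there is a constant $C$ such that, if $VCD(\mathcal F)\le v$ and $1\le ht(\mathcal F)=t<\infty$, then $VCD(T[\mathcal F])\le C\log2t$ for every template $T$ with $k$ holes.*

*Proof.* Let $\mathcal G$ be the class of predicates $w\mapsto\bigwedge_cf_c(w_c)$ on $Y^k$. Take a triangular sequence for $\mathcal G$ of length $n$, with points $w^i$ and predicates given by $(f^i_1,\dots,f^i_k)$. For each $c$, form a graph $G_c$ on $\{1,\dots,n\}$ by joining $j<i$ when $f^i_c(w^j_c)=0$. These graphs cover all pairs, and their cliques have size at most $t$.

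The trace of the neighbourhood of $i$ on $m$ given vertices is determined by the position of $i$ among them, the values of $f^i_c$ at their points, and the values of their predicates at $w^i_c$. The dual of $\mathcal F$ has VC dimension below $2^{v+1}$ [3]. So there are at most $(2m+1)(m+1)^{v+2^{v+1}}$ traces. The VC dimension of $G_c$, and of its induced subgraphs, is therefore bounded in terms of $v$.

Apply [16] to $G_1$. If it yields a stable set, apply it to $G_2$ on that set, and continue in this way. We obtain at least $n^{\gamma^k}$ vertices that either form a clique in some $G_c$ or are stable in all of them. In the latter case there is only one vertex. In both cases $n^{\gamma^k}\le t$. Hence $h=ht(\mathcal G)\le t^{\gamma^{-k}}$.

Replace each $W(x)$ by the points of a maximal triangular sequence for $\mathcal G$ inside it. There are at most $h$ of them, and a member of $\mathcal G$ that vanishes on them vanishes on $W(x)$. So no value of the template changes. If $D$ individuals are shattered, Sauer's lemma in each coordinate gives $2^D\le(Dh+1)^{kv}$. Thus $D=O(kv\log(2kvh))$, which is at most $C\log2t$. □

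### 3.4 Sample Complexity of $k$-DL($\rightarrowtail$)

We first relate lists to height, using the nested differences of Helmbold, Sloan and Warmuth [11]. A crude constant is enough for our purposes.

**Proposition 11.** *Let $S$ be a class of predicates on a nonempty set $X$, with $top\in S$ and $ht(S)=t<\infty$. The decision lists with tests in $S$ have VC dimension between $t$ and $10t$.*

*Proof.* Take a triangular sequence and use its tests in the order $f_t,\dots,f_1$. The first test that $y_i$ satisfies is $f_i$, so the points are shattered.

For the upper bound, let $m\ge t$ points be shattered, and let $Q_0,Q_1$ be the two classes of a labelling. Define
$$Z_0=X,\qquad Z_{i+1}=cl(Z_i\cap Q_{i\bmod2}).$$
These closed sets decrease to a limit $Z=cl(Z\cap Q_0)=cl(Z\cap Q_1)$.

Suppose $Z$ contains a sample point. In a list realizing the labelling, take the first test that holds at some sample point of $Z$. It vanishes on $Z\cap Q_0$ or on $Z\cap Q_1$, hence on $Z$, which is a contradiction. So each sample point has a *depth*, the largest $i$ for which it lies in $Z_i$. It does not belong to $Q_{i\bmod2}$ for this $i$. The chain therefore determines the labelling.

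Scan each $Q_b$ in order of decreasing depth, keeping a point iff it lies outside the closure of the earlier points of $Q_b$. The set $K_b$ of kept points has size at most $t$. Since $Z_i\cap Q_b$ is an initial segment of the scan, $cl(Z_i\cap K_b)=cl(Z_i\cap Q_b)$. Hence $K_0$ and $K_1$ determine the chain. This gives $2^m\le(em/t)^{2t}$, so $m<10t$. □

We next construct a space of small height in which short conjunctions isolate every individual. Affine tests over a finite field have small height. To these we add, for each individual, one affine cell with that individual removed.

Fix a prime $q$ and positive integers $a,u$ and $\ell<d$. Let $X$ have $q^\ell$ elements. Give each $z\in X$ a vector $\phi(z)\in\mathbb F_q^d$ and a matrix $M_z\in\mathbb F_q^{a\times d}$, and put
$$C_z=\{y\in X:M_z\phi(y)=M_z\phi(z)\}.$$
Let $S$ consist of the predicates
$$h_{w,b}(y)=[\,w\cdot\phi(y)\ne b\,],\qquad g_z(y)=[\,y=z\text{ or }y\notin C_z\,],$$
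for $w\in\mathbb F_q^d$, $b\in\mathbb F_q$ and $z\in X$. Note that $h_{0,1}=top$. Call a sequence of distinct individuals $z_1,\dots,z_u$ *nested* if $z_j\in C_{z_i}$ whenever $j<i$. We write aff for the affine hull, with $\mathrm{aff}\,\emptyset=\emptyset$.

**Proposition 12.** *The space $S$ has the following properties.*

1. *Every singleton is defined by a conjunction of $a(q-1)+1$ members of $S$.*
2. *If $f\in S$ vanishes on $P$, $f(y)=1$ and $\phi(y)\in\mathrm{aff}\,\phi(P)$, then $f=g_y$.*
3. *If there is no nested sequence of length $u$, then $ht(S)\le d+u$.*
4. *If the pairs $(\phi(z),M_z)$ are uniformly distributed and $u$-wise independent, then a nested sequence of length $u$ exists with probability at most $2^uq^{\,d+d^2/(2a)-u(d-\ell)}$.*

*Proof.* (1) Conjoin the tests $h_{w,b}$ for all rows $w$ of $M_z$ and all $b\ne w\cdot\phi(z)$. This defines $C_z$. Adding $g_z$ leaves $\{z\}$.

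(2) An affine equation that holds on $\phi(P)$ also holds at $\phi(y)$. So $f$ is not an affine test, and $f=g_z$ for some $z$. Then $P\subseteq C_z$, which gives $y\in C_z$ for the same reason. Since $g_z(y)=1$, we have $y=z$.

(3) In a triangular sequence, call an index $i$ *new* if $\phi(y_i)\notin\mathrm{aff}\{\phi(y_j):j<i\}$. At most $d+1$ indices are new. By (2), every other index has $f_i=g_{y_i}$, so all earlier points lie in $C_{y_i}$. The points at these indices form a nested sequence, and so number at most $u-1$.

(4) Fix distinct $z_1,\dots,z_u$, and let $r_i$ be the dimension of $\mathrm{aff}\{\phi(z_j):j\le i\}$. Given the vectors, the sequence is nested iff each $M_{z_i}$ vanishes on the $r_i$-dimensional direction space of this hull. This has probability $\prod_iq^{-ar_i}$.

We have $r_1=0$ and $r_i-r_{i-1}\in\{0,1\}$, so there are at most $2^u$ possible sequences $(r_i)$. Fix one, and put $r=r_u$. Each of its $u-1-r$ stationary steps has conditional probability $q^{r_i-d}$. Together with its factor $q^{-ar_i}$, such a step contributes at most $q^{-d}$. The $r$ increasing steps together contribute at most $q^{-ar(r+1)/2}$. So the probability of having these dimensions and being nested is at most
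$$q^{-d(u-1-r)-ar^2/2}\le q^{-du+d+d^2/(2a)},$$
where we used $dr-ar^2/2\le d^2/(2a)$. Sum over the dimension sequences and the at most $q^{\ell u}$ choices of individuals. □

**Theorem 13.** *Let $k\ge2$ and $m=\lceil\log k\rceil$.*

1. *If $ht(S_\rightarrowtail)\le t$, then $VCD(k\text{-DL}(\rightarrowtail))\le10k^t$.*
2. *For infinitely many $t$ there is a finite predicate rewrite system with $ht(S_\rightarrowtail)\le t$ and*
$$VCD(k\text{-DL}(\rightarrowtail))\ge\Big(\frac k{8m^2}\Big)^t.$$

*Proof.* (1) Define $N_0=0$ and $N_s=1+kN_{s-1}$. We claim that if $S_\rightarrowtail$ has height at most $s$ on a set $U$, then its $k$-fold conjunctions have height at most $N_s$ on $U$. For $s=0$ the set $U$ is empty, since $top\in S_\rightarrowtail$.

For $s>0$, take a triangular sequence of conjunctions with points in $U$, and let $(y,f_1\wedge\dots\wedge f_k)$ be its last pair. Every earlier point lies in one of the $k$ sets $U_c=\{x\in U:f_c(x)=0\}$. The height of $S_\rightarrowtail$ on $U_c$ is at most $s-1$, because $(y,f_c)$ can be appended to any triangular sequence there. By induction, each $U_c$ contains at most $N_{s-1}$ of the earlier points. This proves the claim. Now use $N_t\le k^t$ and Proposition 11.

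(2) The assertion is trivial if $k\le8m^2$. Otherwise, Bertrand's postulate gives a prime $q$ with $k/(2m^2)\le q\le k/m^2$. For any integer $n>2(m+1)$, put
$$a=m^2,\qquad d=mn,\qquad\ell=(m-1)n,\qquad u=n,\qquad t=(m+1)n.$$
The probability in Proposition 12(4) is at most $q^{(m+1)n-n^2/2}<1$. Hence some choice of vectors and matrices gives $ht(S)\le t$. Take the rewrites $top\rightarrowtail f$ for $f\in S$.

Since $a(q-1)+1\le k$, every singleton is available as a test, so $k$-DL($\rightarrowtail$) shatters $X$. Finally, $q\le2^m$ gives
$$|X|=q^{(m-1)n}=\big(q^{1-2/(m+1)}\big)^t\ge(q/4)^t\ge\Big(\frac k{8m^2}\Big)^t.\qquad\square$$

The second part is informative only for large $k$. The next construction gives exponential growth for every $k\ge2$.

### 3.5 Efficient Learnability of 1-DL($\rightarrowtail$) Does Not Extend to 2-DL($\rightarrowtail$)

On boolean vectors, Rivest's algorithm passes from 1-decision lists to 2-decision lists at polynomial cost. No learner can do this for general rewrite systems.

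**Theorem 14.** *For each $n\ge4$ there is a finite predicate rewrite system $\rightarrowtail$ on $X=\{0,1\}^n$ with the following properties.*

1. *It has $O(n)$ rewrites, and $S_\rightarrowtail$ is closed under negation. Its transformations are computed by a fixed polynomial-time algorithm from a constant of $O(n^2)$ bits.*
2. *1-DL($\rightarrowtail$) has VC dimension $O(n)$. A single algorithm, given the constant, PAC learns this class by 1-decision lists in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*
3. *2-DL($\rightarrowtail$) contains every predicate on $X$. Learning it with $\epsilon=\delta=1/10$ takes more than $2^{n-1}$ examples, even under the uniform distribution and with arbitrary hypotheses.*

*Proof.* Use the construction of §3.4 with
$$q=2,\qquad a=1,\qquad\ell=n,\qquad d=2n,\qquad u=2n+6.$$
Embed $X$ in the field $\mathbb F_{2^{4n}}$, and choose a uniformly random polynomial of degree less than $u$ over this field. Split the $4n$ bits of its value at $z$ into $\phi(z)$ and $M_z$. These pairs are uniform and $u$-wise independent.

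By Proposition 12(4), with probability at least $1-2^{6-2n}>0$ there is no nested sequence of length $u$. Fix such a polynomial. The constant consists of its coefficients and a description of the field. Let $S'=S\cup\{\neg g_z:z\in X\}$. This is closed under negation, because $\neg h_{w,b}=h_{w,b+1}$.

(1) Name the members of $S'$ by strings of $2n+2$ bits that give their kind and parameters. Unused names denote $top$. For $0\le i<2n+2$ and $b\in\{0,1\}$, let $push_{i,b}:X\times\{0,1\}^i\to X\times\{0,1\}^{i+1}$ append the bit $b$. Let $eval:X\times\{0,1\}^{2n+2}\to\{0,1\}$ apply the named test. Take the rewrites
$$top\rightarrowtail push_{i,b}\circ top,\qquad top\rightarrowtail eval.$$
The types force a derivation to spell out a name and then evaluate it. Unfinished derivations define $top$. So $S_\rightarrowtail=S'$ as a class of functions.

(2) We need a companion to Proposition 12(2).

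(∗) *If $\neg g_z$ vanishes on $P$ and holds at $y$, and $\phi(y)\in\mathrm{aff}\,\phi(P)$, then $z\in P$ and $\phi(z)\notin\mathrm{aff}\,\phi(P\setminus\{z\})$.*

Indeed, every $x\in P\setminus\{z\}$ satisfies $M_z(\phi(x)-\phi(z))=1$, while neither $y$ nor $z$ does. So both $\phi(y)$ and $\phi(z)$ lie outside $\mathrm{aff}\,\phi(P\setminus\{z\})$. The first of these facts forces $z\in P$.

Now take a triangular sequence for $S'$. At most $d+1$ indices are new, and at most $u-1$ have $f_i=g_{y_i}$. By Proposition 12(2) and (∗), every remaining index has $f_i=\neg g_{y_j}$ for some new index $j$. Predicates do not repeat, so there are at most $d+1$ of these. Hence
$$ht(S')\le2(d+1)+u-1=6n+7,$$
and Proposition 11 gives VC dimension $O(n)$.

It remains to find a consistent list in polynomial time. We use Rivest's greedy method [18]. If all remaining examples have the same label, finish with $top$. Otherwise, find a test that vanishes on one label class $P$ and holds at some point $y$ of the other. Append it with the label of $y$, and delete the examples it covers. Such a test exists, namely the first test of the target that holds at a remaining example.

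To find one, try both choices of $P$ and each $y$. If $\phi(y)\notin\mathrm{aff}\,\phi(P)$, Gaussian elimination supplies an affine test. If this never happens, Proposition 12(2) and (∗) show that a suitable test is $g_z$ or $\neg g_z$ for some remaining example $z$, and we try them all. Each round takes polynomial time and deletes at least one example. The sample bound for consistent learners in §3.1 completes the argument.

(3) By Proposition 12(1), every singleton is a conjunction of two tests. So every predicate on $X$ is a 2-decision list. Choose the target uniformly among these predicates. After at most $2^{n-1}$ examples, at least half the labels are unseen independent fair bits, so the expected error is at least $1/4$. A learner with $\epsilon=\delta=1/10$ would have expected error at most $1/5$. □

This separation is as large as possible, up to the constant in the exponent. Proposition 11 and Theorem 13(1) show that every rewrite system satisfies
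$$VCD(2\text{-DL}(\rightarrowtail))\le10\cdot2^{VCD(1\text{-DL}(\rightarrowtail))}.$$

The hard targets are necessarily long, since there are only $2^{O(rn)}$ lists of length $r$. There is also no conflict with [15, Prop. 14], where the size of a target is taken to be the logarithm of the size of the whole class.

## 4 Discussion and Conclusion

The closest results to Theorem 7 come from two directions. Sabato and Tishby [19] bound the VC dimension of multiple-instance classes by $O(v\log2r)$, for base classes of VC dimension $v$ and sets of size at most $r$. Ghazi, Golowich, Kumar and Manurangsi [9], improving on [1], bound the Littlestone dimension of boolean combinations of $k$ classes by $O(kL\log2k)$, with no sets involved. Theorems 7 and 8 show that, for $L\ge4$, admitting existential quantifiers over arbitrary nested sets raises the worst case for conjunctions from $\Theta(kL\log2k)$ to $\Theta(kL\log(2kt/L))$. Negation cannot be added to templates, since it turns $(\ne C)$ into $(=C)$, to which Proposition 6 applies.

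That finite height survives positive boolean combinations is familiar from the theory of equations in model theory [17]. Random colourings give exponential gaps for related parameters. Alon, Beimel, Moran and Stemmer [1] obtain one for the threshold dimension of a disjunction of two predicates, and [9] extends it to $k$-ary combinations. Li, Kamath, Foster and Srebro [12] separate the eluder dimension from the star number and threshold dimension in a similar way. On the algebraic side, the modulo 6 construction of Grolmusz [10] can be read as a quasi-polynomial gap between 1-decision lists and 2-decision lists of linear tests.

The punctured affine cells of §3.4 give two further things: a base within a factor $O(\log^2k)$ of the best possible, and an exponential gap together with a polynomial-time learner for 1-decision lists. Counting configurations by rank, as in Proposition 12(4), follows an idea used for Ramsey colourings by Conlon and Ferber [7].

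Two questions remain. We have not removed the factor $\log^2k$ from Theorem 13. Also, although a random constant almost always works in Theorem 14, we do not have an explicit one.
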